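\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\I}{\mathbf{I}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hv}{\hat{\vv}}
\newcommand{\hw}{\hat{\w}}
\newcommand{\hL}{\hat{L}}
\newcommand{\tU}{\tilde{\mathbf{U}}}
\newcommand{\tV}{\tilde{\mathbf{V}}}
\newcommand{\Exz}{\mathbf{E}_{xz}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\cbr}[1]{\left\{#1\right\}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
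\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{One step too far: \\
A short proof of the optimistic rates for distillation and learning using privileged information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of \citet{Wang19} for a student regularized towards its teacher. Adding the test sample to the training set moves the student a little. If this move lowered the test loss by more than a small fraction, then continuing in the same direction would make the loss negative. This observation replaces both the parameter stability estimate and the self-boundedness lemma of earlier proofs. It yields Wang's bound for the same estimator with smaller constants, as well as the two accompanying bounds for learning using privileged information.
\end{abstract}

\section{Introduction}
\label{sec:intro}

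A small model (the ``student'') can often be trained from fewer labels when a stronger model (the ``teacher'') is available to imitate. In \emph{distillation}~\citep{BaCaruana14,Hinton15} both models see the same features. In \emph{learning using privileged information (LUPI)}~\citep{VapnikVashist09} the teacher sees features that are missing at test time.

Following \citet{LopezPaz15} in treating the two settings together, \citet{Wang19} quantified the benefit for linear predictors with a convex, $\beta$-smooth, non-negative loss and inputs of norm at most $R$. Suppose the best student has expected loss $L_w^*$ and lies within distance $S$ of the teacher. The main theorem of that paper (Theorem~4 there) states that empirical risk minimization (ERM) on $n$ samples, regularized towards the teacher, satisfies
\begin{align} \label{e:wang}
\bbE \sbr{L(\hw) - L_w^*} \le \frac{16 \beta R^2 S^2}{n} + \sqrt{\frac{16 \beta R^2 S^2 L_w^*}{n}} .
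\end{align}
The work in its proof is done by a replace-one stability lemma adapted from \citet{Srebro10}. The shortest earlier route we know is the leave-one-out method of \citet{Zhang03,Zhang23}. Both routes go through three estimates: the distance between two minimizers is bounded by gradient norms, gradient norms are bounded by loss values (``self-boundedness''), and the distance is converted back into a difference of losses.

\paragraph{Our contributions}
We keep the leave-one-out symmetry and dispense with the three estimates. In their place we evaluate the test loss at one extrapolated point, and use the fact that the value is non-negative. The proof invokes smoothness once, never takes the norm of a gradient, and needs no Cauchy--Schwarz inequality. It consists of the three displays \eqref{e:drop}--\eqref{e:symmetry} and a substitution of the regularization parameter, and it gives~\eqref{e:wang} with an extra factor $\frac34$ (Theorem~\ref{thm:distill}).

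The same argument gives Wang's two LUPI bounds (Theorems~\ref{thm:multiview} and~\ref{thm:joint}) without any change of coordinates or block matrix inversion. For the second of these it also avoids an incorrect step in the original proof.

\paragraph{Notations}
Vectors and matrices are in bold, and $\norm{\cdot}$ is the Euclidean norm. For a differentiable convex function $f$, consider the remainder $f(\uu) - f(\w) - \nabla f(\w)^\top (\uu - \w)$. We call $f$ \emph{$H$-smooth} if the remainder is at most $\frac{H}{2} \norm{\uu - \w}^2$ for all $\uu, \w$, and \emph{$\sigma$-strongly convex} if it is at least $\frac{\sigma}{2} \norm{\uu - \w}^2$ for all $\uu, \w$. A $\sigma$-strongly convex $f$ with $\sigma>0$ has a unique minimizer $\hw$ over a non-empty closed convex set $\calC$. Since $\nabla f(\hw)^\top (\uu - \hw) \ge 0$ for $\uu \in \calC$, the definition gives
\begin{align} \label{e:growth}
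\frac{\sigma}{2} \norm{\uu - \hw}^2 \le f(\uu) - f(\hw) \qquad \text{for all } \uu \in \calC .
\end{align}

\section{Regularized ERM with smooth and non-negative loss}
\label{sec:smooth}

We work in the setup of \citet{Wang19}. The samples $(\x_i, y_i)$, $i=1,\dots,n$, are i.i.d.\ copies of $(\x,y)$, where $\bbE [\x \x^\top] = \I$ and $\norm{\x} \le R$. The loss $\ell(a,y) \ge 0$ is convex and $\beta$-smooth in $a \in \bbR$, with $\beta>0$. The expected and empirical losses are
\begin{align*}
L(\w) = \bbE \sbr{\ell(\w^\top \x, y)}, \qquad \hL(\w) = \frac1n \sum_{i=1}^n \ell(\w^\top \x_i, y_i).
\end{align*}
The functions $f_i(\w) = \ell(\w^\top \x_i, y_i)$ are then i.i.d., non-negative, convex and $\beta R^2$-smooth. The following lemma uses nothing else about them.

\begin{lem} \label{lem:main}
Let $f_1, \dots, f_n : \bbR^d \to [0,\infty)$ be i.i.d.\ random functions that are convex and $H$-smooth, with mean $L(\w) = \bbE [f_1(\w)]$. Let $r \ge 0$ be a fixed $\mu$-strongly convex function, let $\calC \subseteq \bbR^d$ be non-empty, closed and convex, and set
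\begin{align*}
\hw = \argmin_{\w \in \calC}\; \frac1n \sum_{i=1}^n f_i(\w) + r(\w).
\end{align*}
If $H,\mu>0$ and $\kappa := \frac{4H}{n \mu} < 1$, then for every $\w \in \calC$,
\begin{align*}
(1 - \kappa)\, \bbE \sbr{L(\hw)} \le L(\w) + r(\w).
\end{align*}
\end{lem}

\begin{proof}
The predictor $\hw$ minimizes the $n\mu$-strongly convex function $F = f_1 + \dots + f_n + n r$ over $\calC$. Draw one more independent copy $f_0$, and let $\uu$ minimize $F + f_0$ over $\calC$. By~\eqref{e:growth} and the optimality of $\uu$,
\begin{align} \label{e:drop}
\frac{n\mu}{2} \norm{\uu - \hw}^2 \le F(\uu) - F(\hw) \le f_0(\hw) - f_0(\uu) =: \delta .
\end{align}
Convexity gives $\nabla f_0(\hw)^\top (\uu - \hw) \le -\delta$. Now stretch the step from $\hw$ to $\uu$ by the factor $t = \frac{n\mu}{2H}$. By non-negativity, smoothness and~\eqref{e:drop},
\begin{align} \label{e:extrapolate}
0 \le f_0 \big( \hw + t (\uu - \hw) \big)
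\le f_0(\hw) - t \delta + \frac{H t^2}{2} \norm{\uu - \hw}^2
\le f_0(\hw) - \frac{t \delta}{2} .
\end{align}
As $\frac2t = \kappa$, this says $(1-\kappa) f_0(\hw) \le f_0(\uu)$.

It remains to take expectations. We have $\bbE [f_0(\hw)] = \bbE [L(\hw)]$ because $\hw$ is independent of $f_0$. The numbers $\bbE [f_i(\uu)]$, $i = 0,\dots,n$, are all equal because $\uu$ is symmetric in $f_0, \dots, f_n$. Using $r \ge 0$ and the optimality of $\uu$, we conclude that
\begin{align} \label{e:symmetry}
\begin{aligned}
(1-\kappa)\, \bbE [L(\hw)] \le \bbE [f_0(\uu)]
& \le \frac{\bbE [(F + f_0)(\uu)]}{n+1} \\
& \le \frac{\bbE [(F + f_0)(\w)]}{n+1} \le L(\w) + r(\w).
\end{aligned}
\end{align}
\end{proof}

\begin{rmk}
In~\eqref{e:extrapolate} the linear and the quadratic terms are controlled by the same number $\delta$, which is why we never have to find out how far $\uu$ is from $\hw$. The extrapolated point may leave $\calC$. This is harmless, since the loss is smooth and non-negative on the whole space.
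\end{rmk}

\section{Proof for distillation}
\label{sec:distill}

The student is chosen from $\calC_w = \cbr{\w : \norm{\w} \le B_w}$. Let $\w^*$ minimize $L$ over $\calC_w$, and write $L_w^* = L(\w^*)$. The teacher $\hv$ is a fixed vector or, more generally, a random vector independent of the student's $n$ samples. The agreement assumption is that, for some $S>0$,
\begin{align} \label{e:agreement}
\bbE \big( {\w^*}^\top \x - \hv^\top \x \big)^2 = \bbE \norm{\w^* - \hv}^2 \le S^2 ,
\end{align}
where the expectation is over $\hv$ and a fresh input $\x$.

\begin{thm}[cf.\ Theorem~4 of \citealp{Wang19}] \label{thm:distill}
Assume~\eqref{e:agreement}, and let
\begin{gather}
\hw = \argmin_{\w \in \calC_w}\; \hL(\w) + \frac{\nu}{2} \norm{\w - \hv}^2, \label{e:rerm} \\
\nu = \frac{8 \beta R^2}{n} + \sqrt{\frac{64 \beta^2 R^4}{n^2} + \frac{16 \beta R^2 L_w^*}{n S^2}} . \label{e:nu}
\end{gather}
Then
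\begin{align} \label{e:bound}
\bbE \sbr{L(\hw) - L_w^*} \le \frac34 \nu S^2
\le \frac34 \rbr{ \frac{16 \beta R^2 S^2}{n} + \sqrt{\frac{16 \beta R^2 S^2 L_w^*}{n}} } .
\end{align}
\end{thm}

\begin{proof}
The value~\eqref{e:nu} solves $n \nu^2 S^2 = 16 \beta R^2 (L_w^* + \nu S^2)$. In terms of $\kappa = \frac{4 \beta R^2}{n \nu}$, this reads $\kappa (L_w^* + \nu S^2) = \frac14 \nu S^2$, so in particular $\kappa \le \frac14$. Apply Lemma~\ref{lem:main} conditionally on $\hv$, with $r(\w) = \frac{\nu}{2} \norm{\w - \hv}^2$, and then average over $\hv$:
\begin{align*}
(1-\kappa)\, \bbE [L(\hw)] \le L_w^* + \tfrac12 \nu S^2 \le (1 - \kappa) \rbr{L_w^* + \tfrac34 \nu S^2} .
\end{align*}
This is the first inequality in~\eqref{e:bound}. The second is $\sqrt{a+b} \le \sqrt{a} + \sqrt{b}$.
\end{proof}

\begin{rmk} \label{rmk:independence}
The independence of the teacher is implicit in the original proof, which applies a stability lemma for a non-random regularizer~\citep[Lemma~12]{Wang19}. It cannot be dropped. Appendix~\ref{sec:same-sample} shows that~\eqref{e:wang} can fail when the teacher is obtained by ERM on the student's own samples, even if $\norm{\w^* - \hv} \le S$ always holds.
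\end{rmk}

\section{Proofs for learning using privileged information}
\label{sec:LUPI}

The teacher now works with a second view $\z$, where $\bbE [\z \z^\top] = \I$. Let $\Exz = \bbE [\x \z^\top]$ have singular value decomposition $\tU \Sigma \tV^\top$. Its largest singular value $\lambda_1 \in [0,1]$ is the top correlation in Canonical Correlation Analysis (CCA). The operator with which \citet{Wang19} carries a predictor from view $\z$ to view $\x$ is
\begin{align*}
T_{CCA}(\vv) = \tU \Sigma \tV^\top \vv = \Exz \vv .
\end{align*}
All we need about the two views is the expansion of a square,
\begin{align} \label{e:square}
Q(\w,\vv) := \bbE_{\x,\z} \big( \w^\top \x - \vv^\top \z \big)^2 = \norm{\w}^2 - 2 \w^\top \Exz \vv + \norm{\vv}^2 ,
\end{align}
which is a coordinate-free form of Lemma~2 of \citet{KakadeFoster07}.

\subsection{Distillation across views}

As in Section~\ref{sec:distill}, the teacher $\hv$ is fixed or independent of the student's samples.

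\begin{thm}[cf.\ Theorem~8 of \citealp{Wang19}] \label{thm:multiview}
Assume $\bbE [Q(\w^*, \hv)] \le S^2$, and take $\nu$ from~\eqref{e:nu}. The two objectives
\begin{align*}
\hL(\w) + \frac{\nu}{2} \norm{\w - T_{CCA}(\hv)}^2
\qquad \text{and} \qquad
\hL(\w) + \frac{\nu}{2} Q(\w, \hv)
\end{align*}
have the same minimizer $\hw$ over $\calC_w$, and it satisfies~\eqref{e:bound}.
\end{thm}

\begin{proof}
By~\eqref{e:square},
\begin{align*}
Q(\w,\hv) - \norm{\w - T_{CCA}(\hv)}^2 = \norm{\hv}^2 - \norm{\Exz \hv}^2 .
\end{align*}
The right side does not depend on $\w$, so the minimizers coincide. It is non-negative since $\lambda_1 \le 1$, so $\bbE \norm{\w^* - T_{CCA}(\hv)}^2 \le S^2$. Theorem~\ref{thm:distill} therefore applies with $T_{CCA}(\hv)$ as the teacher.
\end{proof}

\subsection{Joint learning of teacher and student}

Here both predictors are trained on the same i.i.d.\ triples $(\x_i, \z_i, y_i)$, $i = 1,\dots,n$, and both views have norm at most $R$. We write $L(\vv)$ and $\hL(\vv)$ for the losses of $\vv$ on view $\z$. Given $B_w, B_v, S > 0$, let $(\w^*, \vv^*)$ minimize $L(\w) + L(\vv)$ subject to
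\begin{align*}
\norm{\w} \le B_w, \qquad \norm{\vv} \le B_v, \qquad Q(\w,\vv) \le S^2 ,
\end{align*}
and let $L^*$ be the minimum value. Put $B^2 = B_w^2 + B_v^2$ and
\begin{align*}
D^2 = \frac{B^2 S^2 (B^2 + S^2)}{(B^2 + S^2)^2 - \lambda_1^2 B^4}, \qquad
a = \frac{8 \beta R^2 D^2}{n}, \qquad
\Delta = a + \sqrt{a^2 + a L^*} .
\end{align*}

\begin{thm}[Lemma~10 of \citealp{Wang19}] \label{thm:joint}
With $\gamma = \Delta / B^2$ and $\nu = \Delta / S^2$, let
\begin{align*}
(\hw, \hv) = \argmin_{\w,\vv}\; \hL(\w) + \hL(\vv) + \frac{\gamma}{2} \rbr{\norm{\w}^2 + \norm{\vv}^2} + \frac{\nu}{2} Q(\w,\vv) .
\end{align*}
Then
\begin{align*}
\bbE \sbr{L(\hw) + L(\hv) - L^*} \le \frac{32 \beta R^2 D^2}{n} + \sqrt{\frac{32 \beta R^2 D^2 L^*}{n}} .
\end{align*}
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:main} in the variable $(\w,\vv)$, with $\calC$ the whole space. The function $f_i(\w,\vv) = \ell(\w^\top \x_i, y_i) + \ell(\vv^\top \z_i, y_i)$ is $\beta R^2$-smooth, because its two terms involve disjoint coordinates. The regularizer $r$ is a quadratic form with $r(\w^*, \vv^*) \le \Delta$. By~\eqref{e:square} we have $Q(\w,\vv) \ge (1 - \lambda_1) (\norm{\w}^2 + \norm{\vv}^2)$, so $r$ is strongly convex with parameter
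\begin{align*}
\mu = \gamma + (1 - \lambda_1) \nu
= \frac{\Delta}{D^2} \cdot \frac{B^2 + S^2}{B^2 + S^2 + \lambda_1 B^2}
\ge \frac{\Delta}{2 D^2} .
\end{align*}
Since $\Delta^2 = a (L^* + 2\Delta)$, it follows that
\begin{align*}
\kappa = \frac{4 \beta R^2}{n \mu} \le \frac{a}{\Delta} = \frac{\Delta}{L^* + 2 \Delta} < 1 .
\end{align*}
The lemma now gives
\begin{align*}
\bbE \sbr{L(\hw) + L(\hv)} \le \frac{L^* + \Delta}{1 - \kappa} \le L^* + 2 \Delta \le L^* + 4a + \sqrt{4 a L^*} ,
\end{align*}
which is the claim.
\end{proof}

\begin{rmk}
The original proof changes variables so that the regularizer is half the squared norm. It shows that the loss of each view is then $\beta'$-smooth, with $\beta' = \frac{(\gamma + \nu) \beta R^2}{(\gamma + \nu)^2 - \lambda_1^2 \nu^2}$, and uses the same constant for their sum. This can be too small by a factor of up to two. For the least squares loss with $\x = \z$ uniform on $\cbr{\pm 1}$, the best constant for the sum is $\frac{1}{\gamma}$, whereas $\beta' = \frac{1}{\gamma} \cdot \frac{\gamma + \nu}{\gamma + 2\nu}$. The stated bound survives because Lemma~\ref{lem:main} has the constant $4$ where the original stability lemma has $8$.
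\end{rmk}

\section{Related work}
\label{sec:related}

Inequalities of the type in Lemma~\ref{lem:main} are known, and our contribution is the proof. We describe the closest arguments and what we take from each.

For smooth non-negative losses, \citet{Srebro10} analyzed regularized ERM by replacing one training sample with a fresh one. Versions of this analysis appear in \citet[Chapter~13]{ShalevBenDavid14} and \citet[Lemma~12]{Wang19}. It tracks two losses at two minimizers, and relies on self-boundedness, $\norm{\nabla f}^2 \le 2 H f$. That property is itself proved by writing the smoothness bound at a gradient step and using $f \ge 0$. Our inequality~\eqref{e:extrapolate} borrows this device, but takes the step along $\uu - \hw$, where it yields the desired comparison of losses at once.

The closest work is the leave-one-out analysis of kernel methods by \citet{Zhang03}; see also \citet{Zhang23}. In our notation, that method proceeds as follows.
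\begin{enumerate}
\item The optimality conditions at $\hw$ and $\uu$, strong convexity and Cauchy--Schwarz give $\norm{\hw - \uu} \le \norm{\nabla f_0(\uu)} / (n \mu)$.
\item Smoothness and non-negativity give self-boundedness.
\item Second applications of smoothness and Cauchy--Schwarz combine the two into $f_0(\hw) \le \big(1 + \frac{H}{n\mu}\big)^2 f_0(\uu)$.
\item Symmetry turns this into a risk bound.
\end{enumerate}
Our display~\eqref{e:symmetry} is the last step unchanged, while~\eqref{e:drop} and~\eqref{e:extrapolate} replace the first three. The longer route gives a better factor than our $\frac{1}{1-\kappa}$ and does not require $\kappa<1$, but neither gain is needed for Wang's results. The same symmetry is used by \citet{MourtadaRosasco22} for ridge regression and by \citet{Angelopoulos26} for Lipschitz losses. Comparisons of two objectives like~\eqref{e:drop} are standard in stability analysis~\citep{BousquetElisseeff02} and in online learning.

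Regularization towards a given predictor is also studied as hypothesis transfer learning, for smooth losses by \citet{KuzborskijOrabona17}. Finally, \citet[Proposition~2.3]{VaskeviciusZhivotovskiy20} used a coupon collector argument to show that some constrained least squares solutions lose a logarithmic factor that ridge regression avoids. The example in Appendix~\ref{sec:same-sample} adapts their idea, in a form that does not depend on how ties are broken.

\appendix
\section{A teacher trained on the student's samples}
\label{sec:same-sample}

This appendix justifies Remark~\ref{rmk:independence}. It is not used in any proof above.

\begin{lem}
For every large enough dimension $d$, there are a sample size $n$ and a least squares problem as in Section~\ref{sec:smooth}, with $\bbE[\x] = \mathbf{0}$ and $B_w = S = 1$, for which the following holds. If $\hv$ is any minimizer of $\hL$ over the unit ball, then $\norm{\w^* - \hv} \le S$ always, but the student defined by~\eqref{e:rerm} and~\eqref{e:nu} violates~\eqref{e:wang}.
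\end{lem}

\begin{proof}
Take $n = 512 d$, $\ell(a,y) = \frac12 (a - y)^2$ and $y = 1$. Let $\x = s\, \mathbf{e}_J$, where $\mathbf{e}_J$ is a uniformly random standard basis vector of $\bbR^d$, and $s$ is independent of $J$ and uniform on $\big\{ \pm \frac12, \pm \sqrt{2d - 1/4} \big\}$. Then $\bbE [\x] = \mathbf{0}$ and $\bbE [\x \x^\top] = \I$, and we may take $\beta = 1$ and $R^2 = 2d$. Moreover $L(\w) = \frac12 \norm{\w}^2 + \frac12$. Hence $\w^* = \mathbf{0}$, $L_w^* = \frac12$ and $\norm{\w^* - \hv} \le 1$, and the right side of~\eqref{e:wang} equals $\frac{1}{16} + \frac{1}{\sqrt{32}} < \frac14$.

The teacher minimizes both terms of~\eqref{e:rerm} over $\calC_w$, so $\hw = \hv$. Call a coordinate \emph{rare} if exactly one sample lies on its axis and that sample has $|s| = \frac12$. Let $N$ be the number of rare coordinates. Since $\hL$ separates over coordinates, every unconstrained minimizer of $\hL$ has absolute value $2$ in each rare coordinate. If $N \ge 1$, convexity therefore rules out a minimizer in the interior of the unit ball, and $\norm{\hv} = 1$. Thus
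\begin{align*}
\bbE \sbr{L(\hw) - L_w^*} \ge \tfrac12\, \bbP (N \ge 1).
\end{align*}

Let $p$ be the probability that a given coordinate is rare, and $q$ the probability that two given coordinates both are. With $c = 256\, e^{-512}$, as $d \to \infty$ we have
\begin{align*}
p = \frac{n}{2d} \rbr{1 - \frac1d}^{n-1} \to c, \qquad
q = \frac{n(n-1)}{4d^2} \rbr{1 - \frac2d}^{n-2} \to c^2 .
\end{align*}
By Chebyshev's inequality,
\begin{align*}
\bbP (N = 0) \le \frac{\bbE [N^2]}{(\bbE [N])^2} - 1 \le \frac{1}{dp} + \frac{q}{p^2} - 1 \to 0 .
\end{align*}
So the left side of~\eqref{e:wang} exceeds $\frac14$ for all large $d$.
\end{proof}

\end{document}
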